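# EXACT SAMPLE THRESHOLDS FOR OFF-POLICY EVALUATION AGAINST OPPONENTS THAT LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logs cannot reveal an opponent's response to an undeployed policy unless something restricts that response. We assume only that the opponent must learn the policy from finitely many sampled actions. It may choose the samples adaptively and process them arbitrarily, and its private samples are never logged. With a budget of $N$ draws per episode, we determine the exact exponential rate of the minimax evaluation error. The result covers every target policy and every logging region that is a finite union of convex sets. The rate is an extremal plurisubharmonic function on the space of complex-valued policies, and it defines a sharp sample threshold $e^{N\mathcal E}$. Above the threshold, the error is exponentially small. Below it, for full-dimensional logging regions and fully mixed targets, no estimator asymptotically improves on a constant guess. We compute $\mathcal E$ explicitly for $\varepsilon$-greedy logging in an arbitrary finite Markov game. Near any smooth convex region of fully mixed policies, $\mathcal E$ is asymptotic to $\boldsymbol\pi^2/2\approx4.93$ times the Kullback–Leibler distance to the region.

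## 1 INTRODUCTION

Off-policy evaluation (OPE) predicts the return of one policy from episodes played under others. When the other player adapts, the quantity to predict is the return against the behavior $\mu^\pi$ that the new policy $\pi$ will provoke:

$$V_{\rm cf}(\pi):=V^{\pi,\mu^\pi}.\tag{1}$$

Anonymous (2027) call this the *induced-response value*. They prove that logs do not determine it when $\pi\mapsto\mu^\pi$ is unrestricted. Their positive result asks the analyst to supply a map from occupancies to finitely many response states, together with margin and coverage conditions. An analyst who does not know how the opponent reacts is left with the impossibility theorem.

The opponent in that theorem knows the deployed policy exactly. A customer, competitor or attacker usually has to learn it by watching, and this changes the answer. Take a one-step game in which the learner plays a new action with probability $w$. The opponent privately watches $N-1$ plays and then responds by any rule at all. The value is a polynomial in $w$ of degree at most $N$, so logs with $w\in[0,p]$ identify it at every $q>p$.

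The remaining question is how many episodes this takes. If the opponent's observations were recorded, importance sampling would need about $\exp(N\,\mathrm{kl}(q\|p))$ episodes (Chatterjee & Diaconis, 2018). They are private, so the importance weights cannot be computed. We answer the question for general Markov games:

- **Exact error exponent.** We find the minimax exponent at every target and every exponential sample size. One estimator attains it at all targets simultaneously (Theorem 4.1(a,b)).
- **Strong converse.** Below the threshold, the minimax error tends to that of ignoring the data, even under adaptive logging (Theorem 4.1(c)).
- **Explicit threshold.** We solve the extremal problem for $\varepsilon$-greedy logging at every exploration level. A one-dimensional rollout attains the optimal exponent, whatever the size of the game (Theorem 5.1).
- **Universal local law.** Near a smooth logging region in any dimension, the threshold exponent is asymptotically $\boldsymbol\pi^2/2$ times the KL distance (Theorem 5.2).

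No response map, margin, repeated policy assignment or knowledge of the dynamics is needed. The analyst must know the logging distribution and a bound on the opponent's budget. Bold $\boldsymbol\pi$ denotes $3.14159\ldots$ throughout.

## 2 Related Work

**Adaptive opponents and decision-dependent environments.** Policy regret scores a policy against the response it would induce, with continued interaction (Arora et al., 2012; Nguyen-Tang & Arora, 2024; Arora, 2026). Performative prediction restricts the sensitivity of that response (Perdomo et al., 2020). Offline, Anonymous (2027) use a specified response map, and Vo et al. (2026) use disclosure to elicit information from strategic agents. Agents who see only samples or noisy versions of a strategy appear in Osborne & Rubinstein (2003), Muthukumar & Sahai (2019) and Jagadeesan et al. (2021). We keep their information constraint and drop the assumption that the agent optimizes.

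**Polynomial extrapolation.** Cortez et al. (2022) observe that rollouts under unknown network interference reduce to polynomial extrapolation. Our identification argument uses the same observation. Their variance bound for degree $N$ scales as $(N/p)^{2N}$. Chebyshev designs are optimal for unrestricted polynomials (Hoel & Levine, 1964), and Bos et al. (2021) treat several variables. Unrestricted extrapolation gives the wrong exponent here. A target at distance $\Delta$ from a logging interval costs $\exp(\Theta(N\sqrt\Delta))$ by that route, whereas the true cost is $\exp(\Theta(N\Delta^2))$.

**Complex-analytic methods.** Reducing minimax risk to a two-point modulus goes back to Donoho & Liu (1991). Complex analysis has been used to evaluate such moduli in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017) and in one-variable analytic continuation (Demanet & Townsend, 2019; Batenkov et al., 2019). Our rate function is a weighted extremal function in the sense of Siciak (1981); see also Saff & Totik (1997). We compute it by the classical hodograph method (Friedman, 1982). To our knowledge, its identification with the minimax rate against adaptive opponents, the strong converse and the solution in Theorem 5.1 are new.

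## 3 Problem and Response Structure

**Markov game and offline data.** The game has $S$ states, $A\ge2$ learner actions, $B\ge2$ opponent actions, horizon $H$ and rewards in $[0,1]$. Its kernels are unknown. A *context* is a stage-state pair $x=(h,s)$, and there are $X=HS$ contexts. The Markov policies form the polytope $\mathcal P=\Delta(\mathcal A)^X$. A policy is *fully mixed* if all its entries are positive.

A *query* names a context $x$ and returns an independent draw from $\pi(\cdot\mid x)$. An *$N$-query procedure* is a randomized algorithm that makes at most $N$ adaptive queries and has no other access to $\pi$.

**Definition 3.1 (Sample-limited opponent).** *An opponent has budget $N$ if it chooses its actions using its own randomness, the history of the current episode, and at most $N-H$ private queries. Its algorithm is otherwise arbitrary and may depend on the game.*

Counting the learner's $H$ moves, an episode uses at most $N$ draws from $\pi$. An opponent that runs any learning algorithm for $k$ unlogged episodes has budget $(k+1)H$. Empirical best responders, Bayesian learners and populations with private types are all included.

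The data are $n$ independent policy-labeled episodes $(\pi^{(i)},\tau^{(i)})$ with $\pi^{(i)}\sim\nu$. Each episode uses a fresh run of the opponent's algorithm. Put $F=V_{\rm cf}/H$ and

$$\mathcal R_{N,n}(\pi)=\inf_{\widehat F}\ \sup_{\text{game, opponent of budget }N}\ \mathbb E|\widehat F-F(\pi)|.$$

The constant estimate $1/2$ shows that $\mathcal R_{N,n}\le1/2$.

We call $\nu$ *regular* if its support $K$ is a finite union of compact convex sets and, on each piece, $\nu$ dominates a positive multiple of that piece's own Lebesgue measure. Let $m$ be the largest dimension of a piece. Finite menus, segments and convex bodies are examples. Write $\|G\|_K=\max_K|G|$.

**Complex policies.** Define

$$\mathcal Z=\Big\{z\in\mathbb C^{X\times A}:\sum_a z_{x,a}=1\ \text{for all }x\Big\},\qquad \|z\|=\max_x\sum_a|z_{x,a}|.$$

On $\mathcal Z$ we have $\|z\|\ge1$, with equality exactly on $\mathcal P$. A polynomial is *real* if it is real on $\mathcal P$. Up to subexponential factors, a single growth condition describes everything a sample-limited opponent can do.

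**Lemma 3.2 (Growth).** *The mean of an $N$-query procedure with output in $[-1,1]$ extends to a real polynomial $G$ of degree at most $N$ with $|G(z)|\le\|z\|^N$ on $\mathcal Z$. In particular, $|2F-1|\le\|z\|^N$.*

**Lemma 3.3 (Realization).** *Fix $X$, $A$ and $\varepsilon>0$, and let $N$ be large enough. Every real polynomial with $|G(z)|\le e^{-\varepsilon N}\|z\|^N$ on $\mathcal Z$ is the mean of an $N$-query procedure whose output has absolute value at most $e^{-\varepsilon N/2}$.*

**Proposition 3.4 (Identification).** *If every polynomial of degree at most $N$ that vanishes on $K$ also vanishes at $\pi$, the logged law determines $V_{\rm cf}(\pi)$. If some polynomial of degree at most $N-H$ vanishes on $K$ but not at $\pi$, two opponents have the same logged law and different values at $\pi$.*

Any open set of logging policies therefore identifies the value of every policy.

**Coverage.** A function is *plurisubharmonic* if it is upper semicontinuous and subharmonic on every complex line, with the value $-\infty$ allowed. The basic example is $\log|G|$ for a polynomial $G$. Call a plurisubharmonic $u$ on $\mathcal Z$ *$\lambda$-admissible* if

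$$u(z)\le\log\|z\|\ \text{ on }\mathcal Z,\qquad u\le-\lambda\ \text{ on }K.$$

For $\pi\in\mathcal P$, define

$$\Phi_\lambda(\pi)=\sup\{u(\pi):u\text{ is }\lambda\text{-admissible}\},\qquad \mathcal E_K(\pi)=2\sup\{\lambda\ge0:\Phi_\lambda(\pi)=0\}.\tag{2}$$

These quantities depend on neither the game nor the opponent. Since $\log\|z\|-\lambda$ is admissible, $-\lambda\le\Phi_\lambda\le0$. Shifting $u$ by constants shows that $\Phi_\lambda$ is nonincreasing and $1$-Lipschitz in $\lambda$.

## 4 End-to-End Offline Evaluation

**Estimator.** Let $Y_i\in[0,1]$ be the return of episode $i$ divided by $H$. Let $(e_l)$ be an $L^2(\nu)$-orthonormal basis for the real polynomials of degree at most $N$, restricted to $K$.

1. Form $\widetilde F=\frac1n\sum_iY_i\sum_le_l(\pi^{(i)})\,e_l$.
2. Let $\widehat F$ be a point closest to $\widetilde F$ in $L^2(\nu)$ within the compact convex set of real polynomials satisfying $|2\widehat F-1|\le\|z\|^N$ on $\mathcal Z$.

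**Theorem 4.1 (Exact exponent and sharp threshold).** *Let $\nu$ be regular.*

*(a) There is a constant $C$, depending only on $\nu$, with the following property. For all $N$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for every $\pi\in\mathcal P$,*

$$|\widehat F(\pi)-F(\pi)|\le\Gamma(\pi):=CN^{2m}\sqrt{\log(2/\delta)}\ e^{N\Phi_{\lambda_n}(\pi)},\qquad\lambda_n=\frac{\log n}{2N}.$$

*Now fix the dimensions of the game, $\nu$ and $\pi$. Let $N\to\infty$ with $\lambda_n\to\lambda\in(0,\infty)$.*

*(b) For every target,*

$$\frac1N\log\mathcal R_{N,n}(\pi)\longrightarrow\Phi_\lambda(\pi).$$

*In particular, the minimax error is exponentially small if $2\lambda>\mathcal E_K(\pi)$.*

*(c) If the pieces of $K$ are full-dimensional, $\pi$ is fully mixed and $2\lambda<\mathcal E_K(\pi)$, then*

$$\mathcal R_{N,n}(\pi)\longrightarrow\tfrac12.$$

*The lower bounds in (b) and (c) also hold when the logging policies are chosen adaptively from $K$.*

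**What determines the sample requirement.** Inside $K$ we have $\Phi_\lambda=-\lambda$, which is the usual rate $n^{-1/2}$. Outside $K$, under the conditions of (c), the worst-case error stays trivial until $\log n$ reaches $N\mathcal E_K(\pi)$ and is exponentially small afterwards. Thus $\mathcal E_K$ plays the role that KL divergence plays in importance sampling.

**Corollary 4.2 (Validity after selection).** *Let $\widehat\pi$ maximize $\widehat F-\Gamma$ over any class $\Pi\subseteq\mathcal P$. On the event in (a), every $\pi\in\Pi$ satisfies $V_{\rm cf}(\pi)-V_{\rm cf}(\widehat\pi)\le2H\,\Gamma(\pi)$.*

This follows from $F(\widehat\pi)\ge(\widehat F-\Gamma)(\widehat\pi)\ge(\widehat F-\Gamma)(\pi)\ge F(\pi)-2\Gamma(\pi)$. Only the comparator needs to be covered.

**Proof sketch.** Appendix C carries out three steps.

1. Regression makes $\widehat F-F$ small on $K$. After normalization, $N^{-1}\log|\widehat F-F|$ is admissible, which gives (a).
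2. An admissible function is approximated at $\pi$ by the normalized logarithm of a polynomial. Lemma 3.3 turns powers of that polynomial into opponents, which gives (b).
3. Below the threshold, step 2 gives a value gap of only $e^{-o(N)}$. To raise the gap to nearly one, we localize the polynomial near $\pi$ and average it over small random contaminations of the policy. The divergence theorem shows that the average is constant near $\pi$ to exponential precision, so we can divide by its value there.

One of the two opponents in (c) runs a simple frequency test. The other almost ignores its observations.

## 5 The Threshold in Designed Systems

**Exploration around a baseline.** Let $\pi_0$ be deterministic, with action $a_0(x)$ in context $x$. Define the deviation of a policy and the $\varepsilon$-greedy region of level $p$ by

$$q(\pi)=\max_x\{1-\pi(a_0(x)\mid x)\},\qquad K_p=\{\pi':q(\pi')\le p\}.$$

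A target with $q(\pi)=q$ can be written as $(1-q)\pi_0+q\pi_1$ with $\pi_1\in\mathcal P$. Its *rollout segment* is $\{(1-w)\pi_0+w\pi_1:0\le w\le p\}\subseteq K_p$.

The formula uses two parameters. Take $\gamma\in(-1,1)$ and put $\alpha=1-\gamma^2$. Take $\beta>\alpha$, with $\beta>1$ required when $\gamma\le0$. Put $\kappa=\sqrt{\alpha/\beta}$ and, when $\beta>1$, $t_0=|\gamma|/\sqrt{\beta-1}$. Define

$$\omega(t)=\frac{\alpha-\beta t^2}{1-t^2},\qquad \zeta(t)=\frac1{\boldsymbol\pi}\int_{-\kappa}^{\kappa}\frac{\operatorname{artanh}\sqrt{\omega(s)}}{t-s}\,ds+2\cdot\mathbf 1\{\gamma<0\}\arctan\frac{t_0}t.\tag{3}$$

**Theorem 5.1 (Explicit threshold).** *Let $0<p<q<1$. There are parameters $(\gamma,\beta)$ with*

$$\zeta(1)=2\arcsin\sqrt p,\qquad\zeta(\kappa)=2\arcsin\sqrt q.$$

*For any such parameters and every target with $q(\pi)=q$,*

$$\mathcal E_{K_p}(\pi)=2\int_\kappa^1\sqrt{-\omega(t)}\,|\zeta'(t)|\,dt.\tag{4}$$

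*Logging only on the rollout segment gives the same $\Phi_\lambda(\pi)$ as logging on all of $K_p$. Below the threshold, the minimax error tends to $1/2$ for every logging scheme in $K_p$. Moreover,*

$$2\,\mathrm{kl}(q\|p)\le\mathcal E_{K_p}(\pi)\le4\operatorname{arcosh}\sqrt{q/p}.\tag{5}$$

By (5), keeping the opponent's observations private at least squares the importance-sampling requirement. For uniform logging on the segment, Theorem 4.1(a) holds with $m=1$ and an absolute constant. That guarantee has no dependence on $S$, $A$ or $B$.

**General smooth regions.** Put $D(\pi,K)=\min_{\pi'\in K}\max_x\mathrm{KL}(\pi(\cdot\mid x)\,\|\,\pi'(\cdot\mid x))$.

**Theorem 5.2 (Universal local law).** *Let $K$ be a full-dimensional compact convex set of fully mixed policies with $C^1$ boundary. As $\pi\notin K$ approaches $K$,*

$$\mathcal E_K(\pi)=\Big(\frac{\boldsymbol\pi^2}2+o(1)\Big)D(\pi,K).$$

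So when $(\log n)/N$ is small, the policies that can be evaluated form a KL neighborhood of the logging region, with radius approximately $(2/\boldsymbol\pi^2)(\log n)/N$.

## 6 Discussion

A limit on the opponent's information can replace a model of its behavior, and (2) gives the exact exponential cost of doing so. Evaluation is affordable when the opponent sees few actions or the target is close to the logs. For a well-informed opponent and a distant target, the strong converse shows that some further assumption, such as a specified response map, is necessary.

The results have limits. The exponents are asymptotic in $N$ with the policy dimension fixed, and the prefactor $N^{2m}$ is large for high-dimensional designs. The lower bounds let the opponent choose which contexts to query, so a passive observer may be easier to evaluate against. For targets that are not fully mixed, we obtain the exact error exponent, but prove the strong converse only in the setting of Theorem 5.1. We make no claim of computational efficiency.

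## REFERENCES

Anonymous. Identification and off-policy evaluation in Markov games with adaptive opponents. Under review at ICLR, 2027.

R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*, 2012.

D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019.

L. Bos, N. Levenberg, and J. Ortega-Cerdà. Optimal polynomial prediction measures and extremal polynomial growth. *Constructive Approximation*, 54, 2021.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

M. Cortez, M. Eichhorn, and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022.

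L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

A. Friedman. *Variational Principles and Free-Boundary Problems*. Wiley, 1982.

P. G. Hoel and A. Levine. Optimal spacing and weighting in polynomial prediction. *Annals of Mathematical Statistics*, 35, 1964.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, 3rd edition, 1990.

M. Jagadeesan, C. Mendler-Dünner, and M. Hardt. Alternative microfoundations for strategic classification. *ICML*, 2021.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

V. Muthukumar and A. Sahai. Robust commitments and partial reputation. *EC*, 2019.

T. Nguyen-Tang and R. Arora. Learning in Markov games with adaptive adversaries: Policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.

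M. J. Osborne and A. Rubinstein. Sampling equilibrium, with an application to strategic voting. *Games and Economic Behavior*, 45, 2003.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

J. Siciak. Extremal plurisubharmonic functions in $\mathbb C^n$. *Annales Polonici Mathematici*, 39, 1981.

K. Q. H. Vo, A. G. Reddy, J. Rodemann, S. L. Chau, and K. Muandet. Off-policy evaluation with strategic agents via local disclosure. arXiv:2606.07308, 2026.

D. R. Wilhelmsen. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 11, 1974.

## A GUIDE TO THE APPENDIX

Appendix B proves the results of Section 3. Appendices C, D and E prove Theorems 4.1, 5.1 and 5.2. Constants $c,C>0$ do not depend on $N$ or $n$ and may change between lines. Besides textbook complex analysis and potential theory, we use four facts.

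- **(F1)** Let $L\subset\mathbb C^d$ be compact and $U$ plurisubharmonic on $\mathbb C^d$. If $U(z_0)>\sup_LU$, some polynomial $T$ has $|T(z_0)|>\sup_L|T|$ (Hörmander, 1990, Theorem 4.3.4).
- **(F2)** Let $\Omega\subset\mathbb C^d$ be open and convex, and let $\mathcal V$ be a complex linear subspace. Every holomorphic function on $\Omega\cap\mathcal V$ extends holomorphically to $\Omega$ (Hörmander, 1990, Theorem 7.4.8).
- **(F3)** On a convex body $K$, real polynomials of degree at most $N$ satisfy $\|\nabla P\|_K\le C_KN^2\|P\|_K$ (Wilhelmsen, 1974).
- **(F4)** A polynomial of degree at most $N$ that is bounded by one on $[0,1]$ has modulus at most $e^{2N\sqrt s}$ at $1+s$, for $s\ge0$ (Chebyshev's growth bound).

Below, $\mathcal V$ is the linear span of $\mathcal Z$. It consists of the arrays whose row sums all equal a common value $\sigma(z)$.

## B Response Structure and Identification

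### B.1 Growth and realization

*Proof of Lemma 3.2.* Induct on $N$; the case $N=0$ is immediate. A procedure stops at once with some probability $r_0$, or first queries context $x$ with probability $r_x$. These probabilities do not depend on $\pi$. Given $x$ and the answer $a$, what remains is an $(N-1)$-query procedure with some mean $G_{x,a}$. Hence

$$G(z)=r_0g+\sum_xr_x\sum_az_{x,a}G_{x,a}(z),\qquad|g|\le1.$$

The bound follows because $\|z\|\ge1$. A whole episode, including the game and the opponent, is an $N$-query procedure with output $2Y-1$. □

*Proof of Lemma 3.3.* The growth bound forces $\deg G\le N$. So $\sigma^NG(z/\sigma)$ is a homogeneous polynomial on $\mathcal V$, bounded by $e^{-\varepsilon N}$ on the unit ball of $\|\cdot\|$.

Let $\Omega$ be the open unit ball of $\|\cdot\|$ in $\mathbb C^{X\times A}$, and put $r=e^{-\varepsilon/4}$. By (F2) and the open mapping theorem for Fréchet spaces, every holomorphic function bounded by one on $\Omega\cap\mathcal V$ has an extension bounded by a fixed constant $C_r$ on $r\overline\Omega$. Extend our polynomial and keep the degree-$N$ part of the Taylor series. This gives a homogeneous polynomial $\sum_jg_jz^j$ that equals $G$ on $\mathcal P$ and is bounded by $C_re^{-3\varepsilon N/4}$ on $\overline\Omega$.

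For an exponent array $j$, let $|j_x|=\sum_aj_{x,a}$ and $M(j)=\prod_x\big(|j_x|!/\prod_aj_{x,a}!\big)$. Apply Cauchy's estimate with radii $j_{x,a}/|j_x|$, taking radius zero where $j_{x,a}=0$. The standard lower bound on the size of a type class then gives

$$|g_j|\le C_re^{-3\varepsilon N/4}(N+1)^{XA}M(j).$$

The procedure picks uniformly one of the $L\le(N+1)^X$ ways to allocate $N$ queries among the contexts. It observes the count array $J$ and outputs $L\operatorname{Re}g_J/M(J)$. Its mean is $\sum_j\operatorname{Re}g_j\,\pi^j=G(\pi)$. For large $N$, its output is at most $e^{-\varepsilon N/2}$ in absolute value. □

### B.2 A two-point experiment

All lower bounds use one game. Transitions ignore the actions, and the reward is $\mathbf 1\{b_h=b^*\}$. The opponent first runs an $(N-H)$-query procedure with output $O\in[0,1]$. With probability $O$ it plays $b^*$ throughout the episode, and otherwise it plays another fixed action.

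Then $F$ is the mean of $O$. Given its label $\pi'$, an episode carries no information about the opponent beyond one Bernoulli$(F(\pi'))$ bit.

Suppose two such opponents have means $F_0,F_1\in[\xi,1-\xi]$ on $K$, for a fixed $\xi>0$. By the chain rule, the KL divergence between their data laws is at most $n\|F_0-F_1\|_K^2/(\xi(1-\xi))$, even under adaptive logging. The inequalities of Pinsker and Le Cam give

$$n\|F_0-F_1\|_K^2\to0\quad\Longrightarrow\quad\mathcal R_{N,n}(\pi)\ge\big(\tfrac12-o(1)\big)|F_0(\pi)-F_1(\pi)|.\tag{6}$$

*Proof of Proposition 3.4.* The logged law determines $F$ $\nu$-almost everywhere, hence on $K$ by continuity. Lemma 3.2 gives the first claim.

For the second, we may take the polynomial $T$ to be real. Each monomial is the mean of a product of indicators of query answers. So for small $c$, both $\frac12\pm cT$ are means of $[0,1]$-valued $(N-H)$-query procedures. They agree on $K$ and differ at $\pi$. □

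## C Proof of the End-to-End Guarantee

### C.1 The upper bound

Let $P$ be a real polynomial of degree at most $N$. By (F3), $|P|\ge\|P\|_K/2$ within distance $cN^{-2}$ of a maximizer, inside the convex piece containing that maximizer. This set has $\nu$-mass at least $cN^{-2m}$. Therefore

$$\|P\|_K\le CN^m\|P\|_{L^2(\nu)}.\tag{7}$$

Equivalently, $\sum_le_l^2\le C^2N^{2m}$ on $K$. So $\widetilde F$ is an average of $n$ independent vectors in $L^2(\nu)$, each with mean $F$ and norm at most $CN^m$. The variance bound and the bounded-differences inequality give

$$\|\widetilde F-F\|_{L^2(\nu)}\le CN^m\sqrt{\log(2/\delta)/n}$$

with probability at least $1-\delta$. By Lemma 3.2, $F$ is feasible in step 2 of the estimator. Thus $G=\widehat F-F$ satisfies twice this bound, and (7) gives $\sqrt n\,\|G\|_K\le CN^{2m}\sqrt{\log(2/\delta)}$.

We also have $|G|\le\|z\|^N$ and $e^{N\lambda_n}=\sqrt n$. Hence

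$$u=\frac1N\log\frac{|G|}{\max\{1,\sqrt n\,\|G\|_K\}}$$

is $\lambda_n$-admissible. The inequality $u\le\Phi_{\lambda_n}$ proves (a). Integrating the tail bound and using the Lipschitz property of $\Phi_\lambda$ proves the upper bound in (b). □

### C.2 The matching exponent

**Lemma C.1.** *For every $\varepsilon>0$ there are an integer $d\ge1$ and a real polynomial $P_0$, nonnegative on $\mathcal P$, such that*

$$|P_0(z)|\le\|z\|^d,\qquad\|P_0\|_K\le e^{-\lambda d},\qquad P_0(\pi)>e^{d(\Phi_\lambda(\pi)-\varepsilon)}.$$

*Proof.* Choose a $\lambda$-admissible $u$ with $u(\pi)>\Phi_\lambda(\pi)-\varepsilon$. The function $U(z)=\log|\sigma(z)|+u(z/\sigma(z))$ is plurisubharmonic where $\sigma\ne0$, and is at most $\log\|z\|$. It therefore extends plurisubharmonically to $\mathcal V$ with the same bound. It is nonpositive on the compact set

$$L=\{z\in\mathcal V:\|z\|\le1\}\cup\{s\pi':\pi'\in K,\ s\in\mathbb C,\ |s|\le e^\lambda\},$$

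and positive at $z_0=e^{\varepsilon-\Phi_\lambda(\pi)}\pi$. By (F1), some polynomial $T$ has $|T(z_0)|>1=\sup_L|T|$.

The set $L$ is invariant under multiplication by unit complex numbers, so every homogeneous part of $T^k$ is bounded by one on $L$. There are $O(k)$ such parts, while $|T(z_0)|^k$ grows exponentially. For large $k$, some part $T_1$ therefore has $|T_1(z_0)|>1$, and its degree $j$ is positive. Take $d=2j$ and $P_0(z)=T_1(z)\overline{T_1(\bar z)}$. □

*Lower bound in (b).* Put $G=e^{-\varepsilon N}P_0^{\lfloor(N-H)/d\rfloor}$. By Lemma 3.3, for large $N$ there are opponents with means $\frac12\pm G$. We have $\|G\|_K\le Ce^{-(\lambda+\varepsilon)N}$, so $n\|G\|_K^2\to0$. Also $G(\pi)\ge e^{N(\Phi_\lambda(\pi)-2\varepsilon)}$. Apply (6) and let $\varepsilon\downarrow0$. □

### C.3 The strong converse

Fix $\lambda_1$ with $\lambda<\lambda_1<\mathcal E_K(\pi)/2$, so that $\Phi_{\lambda_1}(\pi)=0$. Choose $\eta\in(0,1)$ with

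$$(1-\eta)\lambda_1-2\eta>\lambda.\tag{8}$$

In this subsection $|\cdot|$ on arrays is the maximum norm, and $N$ is large.

**Step 1: frequency tests.** For $r>0$, query each context $k=\lfloor\eta N/(6X)\rfloor$ times. Accept if every empirical frequency is within $r/4$ of the corresponding entry of $\pi$. Let $f_r$ be the acceptance polynomial. Then $f_r\to1$ uniformly on a real neighborhood of $\pi$, and $|f_r|\le\|z\|^{\eta N/3}$. We claim that, for some $c(r)>0$,

$$|f_r(z)|\le e^{-c(r)N}\|z\|^{\eta N/3}\qquad\text{whenever }|z-\pi|\ge r.\tag{9}$$

Let $z^+\in\mathcal P$ be obtained from $z$ by taking absolute values and normalizing each row. The polynomial $f_r$ has nonnegative coefficients and is homogeneous of degree $k$ in each row. So $|f_r(z)|\le\|z\|^{\eta N/6}f_r(z^+)$.

By compactness there is $s>0$ such that $\|z\|\le1+s$ implies $|z-z^+|\le r/2$. In that case $|z^+-\pi|\ge r/2$, and Hoeffding's inequality gives $f_r(z^+)\le e^{-kr^2/8}$. If instead $\|z\|>1+s$, then $\|z\|^{\eta N/6}\le(1+s)^{-\eta N/6}\|z\|^{\eta N/3}$. This proves (9).

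**Step 2: choice of constants.** Choose $\tau\in(0,1)$ so small that every polynomial $P$ of degree at most $N$ satisfies

$$\|P\|_{(1-\tau)K+\tau\mathcal P}\le e^{\eta N}\|P\|_K.\tag{10}$$

To see that this is possible, dilate each piece of $K$ by the factor $1+\eta^2/4$ about an interior point. For small $\tau$ the dilated pieces cover $(1-\tau)K+\tau\mathcal P$, and (F4) applies along rays from those points.

Put $r_1=\frac\tau2\min_{x,a}\pi(a\mid x)>0$. Choose $0<r_2\le r_1$ with $1+Ar_2\le e^{c(r_1)/2}$. Finally choose

$$0<\varepsilon<\min\{\eta,\ c(r_1)/2,\ c(r_2)\}.$$

Only now apply Lemma C.1, with $\lambda_1$ and $\varepsilon$. Set

$$R=f_{r_1}\,P_0^{\lfloor(1-\eta)N/d\rfloor}.$$

Then $R\ge0$ on $\mathcal P$ and $|R(z)|\le\|z\|^{(1-2\eta/3)N}$. When $|z-\pi|\ge r_1$, this bound gains a factor $e^{-c(r_1)N}$. On a real neighborhood of $\pi$ that does not depend on $N$, we have $R\ge\frac12e^{-\varepsilon N}$.

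**Step 3: averaging.** With $\pi'$ uniform on $\mathcal P$, define the real polynomial

$$I(z)=\mathbb E_{\pi'}R\big((1-\tau)z+\tau\pi'\big).$$

Since $\|(1-\tau)z+\tau\pi'\|\le\|z\|$, the properties of $R$ and (10) give

$$|I(z)|\le\|z\|^{(1-2\eta/3)N},\qquad I(\pi)\ge ce^{-\varepsilon N},\qquad\|I\|_K\le Ce^{-((1-\eta)\lambda_1-\eta)N}.\tag{11}$$

**Step 4: $I$ is almost constant near $\pi$.** Differentiating the integrand in $z$ along a real direction gives $(1-\tau)/\tau$ times its derivative in $\pi'$. Real directional derivatives determine the complex gradient of a polynomial. The divergence theorem on $\mathcal P$ therefore yields

$$|\nabla I(z)|\le C\max_{\pi'\in\partial\mathcal P}\big|R((1-\tau)z+\tau\pi')\big|.$$

Every $\pi'\in\partial\mathcal P$ has a zero entry, so $\tau|\pi'-\pi|\ge2r_1$. If $|z-\pi|\le r_2$, the argument of $R$ is thus at distance at least $r_1$ from $\pi$. Its norm is at most $1+Ar_2$. Integrating the gradient along the segment from $\pi$ to $z$ gives

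$$|I(z)-I(\pi)|\le Ce^{-c(r_1)N/2}\qquad\text{for all }z\in\mathcal Z\text{ with }|z-\pi|\le r_2.\tag{12}$$

**Step 5: two opponents.** Define

$$G=f_{r_2}\cdot\frac{I-I(\pi)}{I(\pi)}.$$

Use (12) when $|z-\pi|\le r_2$, and (9) otherwise. Together with (11), this gives, on all of $\mathcal Z$,

$$|G(z)|\le Ce^{\varepsilon N}\big(e^{-c(r_1)N/2}+e^{-c(r_2)N}\big)\|z\|^{(1-\eta/3)N}.$$

The prefactor is exponentially small by the choice of $\varepsilon$. By Lemma 3.3, $G$ is the mean of an $(N-H)$-query procedure with output $o(1)$. So for any fixed $\xi\in(0,\frac12)$ there are opponents with means

$$F_1=\xi+(1-2\xi)f_{r_2},\qquad F_0=\xi-(1-2\xi)G.$$

Both lie in $[\xi/2,1-\xi/2]$ on $\mathcal P$, and

$$F_1-F_0=(1-2\xi)\,f_{r_2}\,\frac I{I(\pi)}.$$

At $\pi$ this difference tends to $1-2\xi$. On $K$ it is at most $Ce^{-((1-\eta)\lambda_1-2\eta)N}$, by (11). By (8), $n\|F_1-F_0\|_K^2\to0$. Apply (6) and let $\xi\downarrow0$. This completes the proof of Theorem 4.1. □

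## D Proof of the Explicit Threshold

### D.1 Reduction to one variable

Let $Q(w)=\log(|w|+|1-w|)$. Let $\varphi_\lambda(q)$ be the supremum of $v(q)$ over subharmonic $v$ on $\mathbb C$ with $v\le Q$ everywhere and $v\le-\lambda$ on $[0,p]$.

We have $\|(1-w)\pi_0+w\pi_1\|\le e^{Q(w)}$. Restricting an admissible function to this line shows that $\Phi_\lambda(\pi)\le\varphi_\lambda(q)$, even if only the rollout segment is logged.

Conversely, let $x^*$ attain $q(\pi)$ and put $w(z)=1-z_{x^*,a_0(x^*)}$. This map sends $K_p$ into $[0,p]$ and satisfies $Q(w(z))\le\log\|z\|$. So $v\circ w$ is admissible. Hence $\Phi_\lambda(\pi)=\varphi_\lambda(q)$ for both designs.

An opponent can query only $x^*$ and record only whether the answer is $a_0(x^*)$. The construction of Appendix C.3, with one context and two actions, therefore gives the strong converse.

For the lower bound in (5), take $v=q\log|w/q|+(1-q)\log|(1-w)/(1-q)|$. It is at most $Q$ by concavity of the logarithm, at most $-\mathrm{kl}(q\|p)$ on $[0,p]$, and zero at $q$. For the upper bound, every competitor satisfies $v+\lambda\le g$, where $g$ is the Green function of $\mathbb C\setminus[0,p]$ with pole at infinity. Its value at $q$ is $2\operatorname{arcosh}\sqrt{q/p}$.

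It remains to prove (4). Substitute $w=\sin^2((\theta+iy)/2)$, which turns $Q$ into

$$\psi(y)=\log\cosh y.$$

Write $\theta_p=\zeta(1)$ and $\theta_q=\zeta(\kappa)$. Let $\lambda_*$ be half the right side of (4).

### D.2 Existence of the parameters

In (3), change variables by $\sqrt\omega=s=\sqrt\alpha\sin\phi$. This gives

$$\theta_p=\frac2{\boldsymbol\pi}\int_0^{\boldsymbol\pi/2}\frac{s\operatorname{artanh}s}{\sqrt{\beta-s^2}}\,d\phi+2\cdot\mathbf 1\{\gamma<0\}\arctan t_0,$$

$$\theta_q=\frac2{\boldsymbol\pi}\int_0^{\boldsymbol\pi/2}\frac{\sqrt{\alpha\beta}\,\operatorname{artanh}s}{s\sqrt{\beta-s^2}}\,d\phi+2\cdot\mathbf 1\{\gamma<0\}\arctan\frac{t_0}\kappa.$$

Both expressions are continuous in $(\gamma,\beta)$, including at $\gamma=0$, by dominated convergence. For fixed $\gamma$, the first decreases strictly in $\beta$, from a limit larger than $\boldsymbol\pi$ to zero. Each prescribed $\theta_p\in(0,\boldsymbol\pi)$ therefore determines a continuous function $\beta(\gamma)$.

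As $\gamma\to1$, we have $\alpha\to0$ and $\theta_p\le C\alpha/\sqrt{\beta-\alpha}$. Hence $\beta/\alpha\to1$. Subtracting the two integrals and using dominated convergence gives

$$\theta_q-\theta_p=\frac2{\boldsymbol\pi}\int_0^{\boldsymbol\pi/2}\frac{\operatorname{artanh}s}s\cdot\frac{\sqrt{\alpha\beta}-s^2}{\sqrt{\beta-s^2}}\,d\phi=(1+o(1))\frac2{\boldsymbol\pi}\sqrt\alpha.\tag{13}$$

As $\gamma\to-1$, we have $t_0\to\tan(\theta_p/2)$ and $\kappa\to0$, so $\liminf\theta_q\ge\boldsymbol\pi$. Every $\theta_q\in(\theta_p,\boldsymbol\pi)$ is thus attained. From now on fix parameters with $\theta_q<\boldsymbol\pi$.

### D.3 The map $\zeta$ is conformal

Let $\mathcal T=\{\operatorname{Re}t>0,\ \operatorname{Im}t<0\}$. Let $W=\sqrt{-\omega}$ be the branch that is positive on $(\kappa,1)$. It maps $\mathcal T$ conformally onto $\mathcal T$. On the rest of $\partial\mathcal T$, it equals $-i\sqrt\omega$. Put

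$$y_0(s)=\operatorname{artanh}\sqrt{\omega(s)}\quad(|s|\le\kappa),\qquad y_1(s)=\frac12\log\left|\frac{1+\sqrt{\omega(s)}}{1-\sqrt{\omega(s)}}\right|\quad(s>1).$$

We need a second formula for $\zeta$:

$$\zeta=J+\chi-\arctan W,\qquad J(t)=\frac{2t}{\boldsymbol\pi}\int_1^\infty\frac{y_1(s)}{s^2-t^2}\,ds,\tag{14}$$

where

$$\chi(t)=\begin{cases}0,&\beta\le1,\\ \arctan(t/t_0),&\beta>1,\ \gamma>0,\\ \boldsymbol\pi/2,&\gamma=0,\\ \boldsymbol\pi-\arctan(t/t_0),&\gamma<0.\end{cases}$$

To prove (14), compare boundary values. On the positive real axis, both sides have imaginary part $y_0$ on $(0,\kappa)$ and zero elsewhere. On the negative imaginary axis, use that $\operatorname{Re}\arctan(-is)$ is $0$ for $s<1$ and $\boldsymbol\pi/2$ for $s>1$. Also $\omega(-ir)>1$ exactly when $\beta>1$ and $r>t_0$. It follows that both sides have real part $\boldsymbol\pi\,\mathbf 1\{\gamma<0,\ r<t_0\}$ at $t=-ir$.

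By reflection, the difference of the two sides is an odd holomorphic function on $\mathbb C$ minus finitely many points. It grows at most logarithmically at those points and at infinity. It is therefore zero.

Now follow $\zeta$ around $\partial\mathcal T$.

1. **On $[\kappa,\infty]$**, formula (3) shows that $\zeta$ is real and decreases strictly from $\theta_q$ to $0$.

2. **On $(0,\kappa)$**, $\operatorname{Im}\zeta=y_0$ decreases strictly and $\operatorname{Re}\zeta=J+\chi>0$. The function $J$ is increasing and convex there. If $\gamma\ge0$, then $J+\chi$ increases to $\theta_q<\boldsymbol\pi$. If $\gamma<0$, it is convex with endpoint values $\boldsymbol\pi$ and $\theta_q$. It is then again below $\boldsymbol\pi$, and its slope at zero is negative, so $J'(0)<1/t_0$. Call the image arc $\mathcal C$.

3. **At $t=-ir$**, the integral term in (3) is $i$ times the Poisson integral of $y_0$. Since $y_0$ is even and unimodal, this Poisson integral decreases strictly in $r$. For $\gamma\ge0$, $\zeta$ thus traces the segment from $0$ to $iy_0(0)$ once. For $\gamma<0$, it traces the whole positive imaginary axis once as $r$ decreases from $\infty$ to $t_0$.

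4. **At $t=-ir$ with $\gamma<0$ and $r<t_0$**, we have $\operatorname{Re}\zeta=\boldsymbol\pi$, and (14) gives
$$\operatorname{Im}\zeta=\operatorname{artanh}\sqrt{\omega(-ir)}+\Big[\operatorname{artanh}\frac r{t_0}-\frac{2r}{\boldsymbol\pi}\int_1^\infty\frac{y_1(s)}{s^2+r^2}\,ds\Big].$$
The first term increases in $r$. The bracket vanishes at zero and has derivative at least $1/t_0-J'(0)>0$. So $\operatorname{Im}\zeta$ increases from $y_0(0)$ to infinity, and on this side
$$\tanh(\operatorname{Im}\zeta)>\sqrt\omega.\tag{15}$$

Hence $e^{i\zeta}$ is continuous on the closed quadrant, including infinity, and maps its boundary bijectively onto a Jordan curve. By the argument principle, $\zeta$ maps $\mathcal T$ conformally onto a domain $\mathcal D$ in the half-strip $\{0<\theta<\boldsymbol\pi,\ y>0\}$. This domain consists of the points to the left of $\mathcal C$, together with all points of height $y\ge y_0(0)$ when $\gamma<0$.

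### D.4 The extremal function

Define a harmonic function $U$ on $\mathcal D$ by

$$U_\theta-iU_y=W\circ\zeta^{-1},\qquad U(\theta_q)=0.$$

Its gradient extends continuously to the boundary, except for an inverse square-root singularity at $\theta_p$. So $U$ is continuous on $\overline{\mathcal D}$. The boundary values of $W$ give three facts.

- On $\mathcal C$, $\nabla U=(0,\tanh y)=\nabla\psi$. Hence $U=\psi$ there.
- On $(0,\theta_p)$, $U_\theta=0$ and $U_y>0$. The constant value of $U$ there is $-\int_{\theta_p}^{\theta_q}U_\theta\,d\theta=-\lambda_*$.
- On $(\theta_p,\theta_q)$ and on the vertical sides, the normal derivative of $U$ vanishes.

On the right boundary of $\mathcal D$ we have $U\le\psi$; for the side $\theta=\boldsymbol\pi$ this follows from (15). Since $U_\theta=\operatorname{Re}W>0$, we get $U<\psi$ inside $\mathcal D$ and $U<0$ on $(\theta_p,\theta_q)$.

Set $U=\psi$ on the rest of the half-strip, and extend $U$ to the plane by even reflections in the three sides. The result is continuous, and it is subharmonic for the following reasons. It is harmonic or equal to the subharmonic function $\psi$ on each piece. The gradients match across the analytic arc $\mathcal C$. Reflection preserves harmonicity where the normal derivative vanishes. Across $(-\theta_p,\theta_p)$, the jump in $U_y$ is positive. The remaining points are isolated and hence removable.

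Thus $U$ descends to a subharmonic function $u(w)\le Q(w)$, with $u=-\lambda_*$ on $[0,p]$ and $u(q)=0$. Therefore $\varphi_{\lambda_*}(q)=0$.

### D.5 No larger level is possible

Let $\eta>0$. Let $v\le Q$ be subharmonic, with $v\le-\lambda_*-\eta$ on $[0,p]$. On the domain $\Omega=\{u<Q\}\setminus[0,p]$, the function $u$ is harmonic. Let $h$ be the harmonic measure of $[0,p]$ in $\Omega$.

If $\Omega$ is unbounded, then $W\to-i$ as $y\to\infty$, so $Q-u=o(\log|w|)$. In every case, apply the maximum principle to $v-u+\eta h-\varepsilon g$ and let $\varepsilon\downarrow0$. This gives $v\le u-\eta h$ on $\Omega$.

By (14), $\zeta=\theta_q-W+O(W^2)$ is analytic in $W$ near zero. So $\partial\Omega$ is an analytic arc near $q$, perpendicular to the real axis. Work in the coordinate $\theta+iy$. Hopf's lemma gives $v\le-c\eta r$ on $[\theta_q-2r,\theta_q-r]$ for small $r$. On the disc of radius $4r$ about $\theta_q$, we have $v\le y^2/2\le8r^2$.

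Seen from $\theta_q$, the harmonic measure of that segment in the slit disc is a positive constant independent of $r$. Hence

$$v(q)\le8r^2-c'\eta r.$$

For small $r$ the right side is negative, and it does not depend on $v$. So $\varphi_{\lambda_*+\eta}(q)<0$ for every $\eta>0$. This proves $\mathcal E_{K_p}(\pi)=2\lambda_*$. □

## E Proof of the Local Law

### E.1 Small steps in one variable

Fix $\theta_p$ and let $\gamma\to1$ as in Appendix D.2. Along the segment from $0$ to $iy_0(0)$ we have $\sqrt\alpha\le U_y\le\sqrt\beta$, and $y_0(0)=\operatorname{artanh}\sqrt\alpha$. Therefore

$$\lambda_*=\int_0^{y_0(0)}U_y\,dy-\log\cosh y_0(0)=(1+o(1))\frac\alpha2.$$

Combine this with (13). For every small $\delta>0$, we obtain a subharmonic function $U_\delta\le\log\cosh y$ on $\mathbb C$ that vanishes at $\theta_p+\delta$ and equals $-\lambda(\delta)$ on $[-\theta_p,\theta_p]$, where

$$\lambda(\delta)=(1+o(1))\,\boldsymbol\pi^2\delta^2/8.\tag{16}$$

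Since $\gamma>0$, the component of $\{U_\delta<\psi\}$ containing this interval is bounded. By the maximum principle, any subharmonic $v\le\psi$ that is at most $-\lambda(\delta)$ on the interval satisfies

$$v\le U_\delta<0\quad\text{on }(\theta_p,\theta_p+\delta).\tag{17}$$

### E.2 Local geometry

For a real array $v$ with zero row sums, put $|v|_\pi=\max_x\big(\sum_av_{x,a}^2/\pi(a\mid x)\big)^{1/2}$. Let $\pi'\in K$ be nearest to $\pi$ in this norm, at distance $\Delta$. Policy entries are bounded away from zero near $K$, so $D(\pi,K)=(1+o(1))\Delta^2/2$.

By separation, there is a real linear functional $\ell$ with

$$|\ell(v)|\le|v|_\pi,\qquad\ell(\pi''-\pi)\le-\Delta\ \text{ for all }\pi''\in K.$$

Equality holds at $\pi''=\pi'$. Extend $\ell$ complex-linearly, and fix $\eta\in(0,1)$.

### E.3 Lower bound on the threshold

Write $z=\pi+v+iv'$ with $v,v'$ real. Expanding $|z_{x,a}|$ shows that

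$$\log\|z\|\ge(1-\eta/2)\,|v'|_\pi^2/2$$

on a Euclidean ball $|z-\pi|_2\le r$, where $r$ depends only on $\eta$ and $K$. Shrink $r$ so that $|\ell(z-\pi)|\le1$ on this ball. Take $\theta_p=1$ and $c_0=\eta/(8X)$, and define the plurisubharmonic function

$$u_1(z)=(1-\eta)\,U_\Delta\big(1+\Delta+\ell(z-\pi)\big)-c_0\operatorname{Re}\sum_{x,a}(z_{x,a}-\pi(a\mid x))^2.$$

Then $u_1(\pi)=0$, and $u_1\le-(1-\eta)\lambda(\Delta)$ on the part of $K$ inside the ball. Since $U_\Delta\le y^2/2$ and $|v'|_2^2\le X|v'|_\pi^2$, we also have

$$u_1(z)\le\log\|z\|-c_0|z-\pi|_2^2\qquad\text{on the ball.}$$

Let $u_2=\log\|z\|-(1-\eta)\lambda(\Delta)$. For small $\Delta$, $u_2>u_1$ near the boundary of the ball. The function equal to $\max\{u_1,u_2\}$ inside the ball and to $u_2$ outside is therefore plurisubharmonic. It is $(1-\eta)\lambda(\Delta)$-admissible and vanishes at $\pi$. Hence

$$\mathcal E_K(\pi)\ge2(1-\eta)\lambda(\Delta).$$

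### E.4 Upper bound on the threshold

For each context, write

$$\sqrt{\pi_x}=\cos(\delta_x/2)\sqrt{\pi'_x}+\sin(\delta_x/2)\,e_x,$$

where $\delta_x\in[0,\boldsymbol\pi]$ and $e_x$ is a real unit vector orthogonal to $\sqrt{\pi'_x}$. Then $\delta:=\max_x\delta_x=(1+o(1))\Delta$. Squaring coordinatewise, define

$$z_x(s)=\Big(\cos\frac{\delta_xs}{2\delta}\,\sqrt{\pi'_x}+\sin\frac{\delta_xs}{2\delta}\,e_x\Big)^2,\qquad s\in\mathbb C.$$

This is an entire curve in $\mathcal Z$ with $z(0)=\pi'$, $z(\delta)=\pi$ and $\|z(s)\|=\cosh(\operatorname{Im}s)$.

Its first two derivatives are bounded for real $s$, so $\ell(z'(0))=1+o(1)$. The functional $\ell$ is an outer normal to $K$ at $\pi'$, and $\partial K$ is compact and $C^1$. Hence there is $\theta_p\in(0,1)$, independent of $\pi$ near $K$, such that $z(s)\in K$ for $-2\theta_p\le s\le0$.

Use this $\theta_p$ in Appendix E.1. For any $\lambda((1+\eta)\delta)$-admissible $u$, apply (17) to the function $s\mapsto u(z(s-\theta_p))$. This gives

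$$u(\pi)\le U_{(1+\eta)\delta}(\theta_p+\delta)<0,$$

and so $\mathcal E_K(\pi)\le2\lambda((1+\eta)\delta)$.

Combine the two bounds with (16) and let $\eta\downarrow0$. We obtain

$$\mathcal E_K(\pi)=(1+o(1))\frac{\boldsymbol\pi^2\Delta^2}4=\Big(\frac{\boldsymbol\pi^2}2+o(1)\Big)D(\pi,K).\qquad\square$$
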